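# How Many Agents Identify a Mixture of Plackett-Luce Models with Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of $k$ Plackett-Luce models (PLs) with $d$ features describe a population with several types of preferences. The identifiability theorem of Zhao, Liu and Xia for these mixtures needs full rankings and at least $2k$ alternatives. We remove both requirements for almost every feature matrix: top choices among three alternatives suffice for every $k$. For large $k$ and $d$, we also determine exactly how many agents are needed. Suppose that $n$ agents report top-$l$ orders over $m\ge3$ alternatives, and let $D=m!/(m-l)!-1$. The model is identifiable for almost every feature matrix if and only if $nD\ge 2k(d+1)-1$. The one exception is full rankings of three alternatives, where the condition is $n\ge\lfloor k/2\rfloor(d+1)$. The condition for generic identifiability is $nD\ge k(d+1)$, with no exception.

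## 1 Introduction

Ranking data arise in discrete choice analysis, recommendation and the alignment of language models. The Plackett-Luce model is a standard tool for such data, and applications often need three extensions of it at once. Utilities depend on *features*, agents report only *top-$l$ orders*, and the population is a *mixture* of $k$ types. Zhao, Liu and Xia [2022] call the resulting model $k$-$\mathrm{PL}_{\mathcal X}$-TO, where $\mathcal X$ is the feature matrix.

The fitted types can be interpreted only if the model is identifiable. Theorem 2 of Zhao et al. [2022] addresses this under a rank condition on $\mathcal X$ and two further hypotheses. Full rankings must have positive probability, and the mixture of $k$ PLs *without* features must be identifiable. The latter fails whenever $m\le 2k-1$ [Zhao et al., 2016]. The theorem therefore does not apply to short lists or to populations with many types. Generic identifiability for general $k$ was left open.

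That proof recovers the mixture from each agent separately. However, the agents share their parameters, so together they may determine a mixture that none of them determines alone. This leads to the question of this paper. **How many agents are needed to identify $k$ types from top-$l$ orders over a fixed number of alternatives?**

| | alternatives | orders | features | exact threshold |
|---|---|---|---|---|
| **This paper** | any $m\ge3$ | any top-$l$ | finitely many agents, generic | ✓ (Thms. 1, 2) |
| Zhao et al. [2022] | needs $m\ge2k$ | needs full rankings | full row rank | |
| Fox et al. [2012] | fixed | top-1 | continuously varying | |
| Bing et al. [2024] | $m\to\infty$ | top-1 | one random matrix | |

*Table 1: Identifiability results for mixtures with features.*

**Our Contributions.** The distribution of one agent's order has $D$ free probabilities, and a mixture has $k(d+1)-1$ parameters. Our results hold for almost every $\mathcal X$, and hence with probability one when the features have a joint density.

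**Identifiability.** Theorem 1 gives the exact number of agents needed to identify *every* mixture, once $k$ and $d$ exceed a polynomial in $D$. No separation or genericity of the components is assumed. Counting parameters predicts the threshold correctly except when $(m,l)=(3,2)$.

**Generic identifiability.** Theorem 2 gives the exact number of agents needed to identify almost every mixture, in the same range. Theorem 3 covers smaller models. It proves identifiability for all $k$ and $d$, and it locates the generic threshold to within one agent whenever $k>D$.

**Related Work and Discussions.** Mixtures without features were studied by Zhao et al. [2016], Zhao and Xia [2019] and Zhang et al. [2022]. The obstruction at $m\le 2k-1$ also motivates recent work on alignment [D. Li et al., 2026].

With features, Grün and Leisch [2008] give sufficient conditions for mixtures of multinomial logits. Fox et al. [2012] identify general mixing distributions from continuously varying features. In that setting, Chidambaram et al. [2025] point out that three alternatives succeed where two fail. M. Li et al. [2026] treat two alternatives by excluding reflected atoms. Bing et al. [2024] prove asymptotic identifiability as the number of alternatives grows.

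The closest method is the dimension count of Sontag [2002], developed into a finite witness theorem by Amir et al. [2023]. It uses one equation from each generic experiment, and Theorem 3(i) is an application of it. Our main results gain a further factor of order $D$ and prove matching lower bounds. The difficulty is that an agent's $D$ equations can be dependent for special pairs of mixtures. We control these pairs using the theorem of Ax [1971] and a valuation argument.

Two other ingredients have earlier sources. Comparing poles is a familiar way to identify sigmoidal networks [Fefferman, 1994]. Degenerating tangent spaces is standard in the study of secant varieties [Draisma, 2008].

## 2 Preliminaries

There are $m$ alternatives and $n$ agents. Put $q=m-1$. Only differences of utilities matter, so we subtract the features of alternative $m$ from those of the others. Agent $j$ is then described by a matrix $X_j\in\mathbb R^{d\times q}$, and $\mathcal X=(X_1,\dots,X_n)$.

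**Definition 1 (PL).** For $u\in\mathbb R^q$, put $u_m=0$, $w_i=e^{u_i}$ and $w_A=\sum_{i\in A}w_i$. The top-$l$ order $O=(i_1\succ\dots\succ i_l\succ\text{others})$ has probability
$$\Pr(O\mid u)=\prod_{t=1}^l\frac{w_{i_t}}{w_{[m]\setminus\{i_1,\dots,i_{t-1}\}}}.$$

**Definition 2 ($k$-$\mathrm{PL}_{\mathcal X}$-TO).** A *mixture* is a probability measure $\mu=\sum_r\alpha_r\delta_{\beta_r}$ on $\mathbb R^d$ with at most $k$ atoms. Let $\phi$ be a distribution on $\{1,\dots,m-1\}$. The agents respond independently, and agent $j$ reports a top-$t$ order $O$ with probability $\phi_t\sum_r\alpha_r\Pr(O\mid X_j^\top\beta_r)$.

The lengths of the orders identify $\phi$, and shorter orders are marginals of longer ones. Thus only the largest $l$ with $\phi_l>0$ matters. We fix this $l$ and put
$$D=\frac{m!}{(m-l)!}-1 .$$

**Definition 3 (Identifiability).** Given $\mathcal X$, a mixture is *identifiable* if no other mixture gives every agent the same distribution. The model is *identifiable* if every mixture is. It is *generically identifiable* if this holds for Lebesgue almost every $(\alpha,\beta_1,\dots,\beta_k)$.

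Working with measures accounts for label switching. The next example shows why some conditions are needed.

**Example 1.** If $m=2$, every mixture $\frac12(\delta_\beta+\delta_{-\beta})$ gives both orders probability $\frac12$. For $k\ge2$, identifiability therefore requires $m\ge3$.

Full row rank of $\mathcal X$ is not enough for any $m$. Take $n=2$, $d=2q$, and let $[X_1,X_2]$ be the identity matrix. For $a\ne b$ in $\mathbb R^q$, the mixtures $\frac12(\delta_{(a,a)}+\delta_{(b,b)})$ and $\frac12(\delta_{(a,b)}+\delta_{(b,a)})$ are indistinguishable. In particular, Theorem 2 of Zhao et al. [2022] needs a condition that matches labels across agents, such as distinct mixing coefficients. $\square$

## 3 Identifiability from Top-$l$ Orders

We call $k,d$ *large* if $\min(k,d)\ge D^{c}$, where $c$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $m\ge3$ and let $k,d$ be large. Then $k$-$\mathrm{PL}_{\mathcal X}$-TO is identifiable for almost every $\mathcal X$ if and only if*
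$$n\ \ge\ \begin{cases}\big\lceil (2k(d+1)-1)/D\big\rceil,&(m,l)\ne(3,2),\\[2pt] \lfloor k/2\rfloor(d+1),&(m,l)=(3,2).\end{cases}$$
*For smaller $n$, identifiability fails on a nonempty open set of feature matrices.*

The proof is in Appendix A.4. Its main step shows that an agent can lose an equation only if the atoms are largely paired up, or rationally dependent, modulo a small subspace. This removes about half of the parameters. Outside the exceptional case, almost all agents keep more than half of their equations, so such configurations cannot raise the threshold.

**Example 2.** Let $m=3$. With top choices, the threshold is $k(d+1)$. Full rankings raise $D$ from 2 to 5, but they only halve the threshold. The reason is the identity
$$\Pr(1\succ2\succ3)=\Pr(2\succ3)-\Pr(2\text{ is first}).\tag{1}$$
If a mixture is invariant under $\beta\mapsto-\beta$, all pairwise probabilities equal $\frac12$. Its ranking distribution is then determined by its top-choice distribution. $\square$

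The exception disappears when a null set of mixtures may be discarded.

**Theorem 2.** *Let $m\ge3$ and let $k,d$ be large. Then $k$-$\mathrm{PL}_{\mathcal X}$-TO is generically identifiable for almost every $\mathcal X$ if and only if $nD\ge k(d+1)$.*

The proof is in Appendix A.5. The last theorem, proved in Appendix A.6, does not require $k,d$ to be large.

**Theorem 3.** *Let $m\ge3$ and $k,d\ge1$.*

*(i) If $n\ge2k(d+1)-1$, the model is identifiable for almost every $\mathcal X$.*

*(ii) If $k>D$ and $(n-1)D\ge k(d+1)-1$, it is generically identifiable for almost every $\mathcal X$.*

*(iii) If $nD<k(d+1)-1$, it is not generically identifiable for any $\mathcal X$.*

## 4 Summary and Future Work

Generic features make mixtures of any number of PLs identifiable from top choices among three alternatives. For large $k$ and $d$, we found the exact number of agents needed for every $m\ge3$ and every $l$.

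These thresholds count the distinct feature matrices that determine the parameters. They are not bounds on sample complexity. The lower bound in Theorem 1 also leaves open whether specially designed features can do better. Other open questions are the exact thresholds for small $k$ or $d$, and the extension to other random utility models.

## A Proofs

### A.1 Cited Results and Notation

We use two published results.

**Ax's theorem** [Ax, 1971, Theorem 3]. Let $y_1,\dots,y_N$ be real analytic functions on a connected analytic manifold that are linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})\ge N+\operatorname{rank}(dy_1,\dots,dy_N).$$

**Cell decomposition** [Wilkie, 1996; van den Dries and Miller, 1994]. Sets definable in $(\mathbb R,+,\cdot,\exp)$ are finite unions of analytic cells, definable maps are piecewise analytic, and definable choice holds. In particular, a definable set that is not null contains a ball.

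Throughout, $m\ge3$, and $O(\cdot)$ hides a factor bounded by a fixed polynomial in $D$. Put $\epsilon=\min(k,d)^{-1/2}$. Then $\sqrt k\le\epsilon k$ and $k+d\le2\epsilon^2kd$.

Let $\mathcal F_l$ be the span of the functions $\Pr(O\mid\cdot)$ over top-$l$ orders $O$. It contains the constants. Its dimension is $D+1$, since PL can concentrate on any order.

Each $f\in\mathcal F_l$ is a homogeneous rational function of $w$ of degree zero. If $f$ is nonconstant, its reduced denominator has a factor $w_A$ with $|A|\ge2$. Call $f$ *wide* if there is such a factor with $|A|\ge3$. A *test space* is a nonzero subspace of $\mathcal F_l$ containing no nonzero constant. It is *wide* if all its nonzero elements are.

We write a signed measure as $\nu=\sum_{r=1}^sc_r\delta_{\beta_r}$, with distinct atoms and nonzero weights. Let $\Lambda$ be the $\mathbb Q$-span of its atoms. For a test space $\mathcal G$, put
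$$f_\nu(X)=\sum_rc_rf(X^\top\beta_r),\qquad Z(\mathcal G,\nu)=\{X\in\mathbb R^{d\times q}:f_\nu(X)=0\text{ for all }f\in\mathcal G\}.$$
Let $h(\mathcal G,\nu,X)$ be the local codimension of this definable set at one of its points $X$.

Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, and put $e_m=0$. A *contrast* of $X$ is a vector $X(e_i-e_{i'})$ with $i\ne i'$. A *tie* of $X$ consists of distinct atoms $\beta,\beta'$ and a sign $\sigma$ such that the *tie vector* $\beta-\sigma\beta'$ is orthogonal to a contrast. The tie is *positive* if $\sigma=1$.

Call $\mathcal X$ *general* if its $nq$ columns are linearly independent over $\mathbb Q$, and any $d$ or fewer contrasts from distinct agents are linearly independent over $\mathbb R$. Almost every $\mathcal X$ is general.

### A.2 Useful Lemmas for the Upper Bounds

**Lemma 1.** *There is a wide test space of dimension $m-1$. If $(m,l)\ne(3,2)$, there is one of dimension at least $(D+1)/2$.*

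*Proof.* For $t\le m-2$, the denominators in $\mathcal F_t$ involve only sets of size at least three. So every nonconstant element of $\mathcal F_t$ is wide. This proves the first claim, and the second when $l\le m-2$.

Let $l=m-1$ and $m\ge4$. Take a test space of dimension $m!/2-1$ in $\mathcal F_{m-2}$. Adjoin the probability of the relative order $3\succ4\succ1\succ2$, which is
$$g=\frac{w_3w_4w_1}{w_{\{1,2,3,4\}}\,w_{\{1,2,4\}}\,w_{\{1,2\}}}.$$
If $g+f$ were not wide for some $f\in\mathcal F_{m-2}$, then $(w_1+w_2)(g+f)$ would be a polynomial. But its restriction to $w_2=-w_1$ is $w_1w_3/(w_3+w_4)$. The enlarged space is therefore wide, and its dimension is $m!/2=(D+1)/2$. $\square$

**Lemma 2.** *Let $f\in\mathcal F_l$ be nonconstant, let $C$ index a nonempty set of atoms, and let $\tau_r$ be nonzero real numbers. Suppose that*
$$u\mapsto\sum_{r\in C}c_rf(X^\top\beta_r+\tau_ru)$$
*is constant. Then $X$ has a tie between two atoms of $C$. If $f$ is wide, the tie can be taken positive.*

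*Proof.* Put $a_r=X^\top\beta_r$ and $a_{rm}=0$, and continue the identity meromorphically to $\mathbb C^q$. The polar set of term $r$ is the union of the smooth hypersurfaces
$$H_{r,A}=\Big\{u:\sum_{i\in A}e^{a_{ri}+\tau_ru_i}=0\Big\},$$
where $w_A$ ranges over the factors of the reduced denominator of $f$.

The sum has no poles. So every nonempty open part of $H_{r,A}$ contains an open piece lying in some $H_{r',A'}$ with $r'\ne r$. On this piece the normals are proportional. Restoring the coordinate $u_m$ by translation invariance, these normals are $(e^{a_{ri}+\tau_ru_i}1_{i\in A})_{i\le m}$ and its analogue for $r'$. Hence $A'=A$.

If $f$ is wide, choose $|A|\ge3$ and distinct $i,i'\in A$. Proportionality gives
$$\exp\big((a_{ri}-a_{ri'})-(a_{r'i}-a_{r'i'})+(\tau_r-\tau_{r'})(u_i-u_{i'})\big)=1$$
on the piece. There $u_i-u_{i'}$ is nonconstant, because $|A|\ge3$. Thus $\tau_r=\tau_{r'}$ and $a_{ri}-a_{ri'}=a_{r'i}-a_{r'i'}$, which is a positive tie.

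Otherwise $A=\{i,i'\}$. Choose $r$ with $|\tau_r|$ maximal, and use the part of $H_{r,A}$ where $a_{ri}-a_{ri'}+\tau_r(u_i-u_{i'})=\pi\sqrt{-1}$. The corresponding expression for $r'$ is an odd multiple of $\pi\sqrt{-1}$. Comparing imaginary parts shows that $\sigma=\tau_{r'}/\tau_r$ is an odd integer, so $\sigma=\pm1$. Comparing real parts gives a tie with sign $\sigma$. $\square$

The next lemma is the main step. It describes the measures for which an agent loses an equation.

**Lemma 3.** *Suppose that $h(\mathcal G,\nu,X)<\dim\mathcal G$. Then there are a real subspace $W\subseteq\mathbb R^d$ of dimension $O(1)$ and a set $\mathcal T$ of ties of $X$, with tie vectors in $W$, such that $\Lambda$ is spanned over $\mathbb Q$ by*

- *$\Lambda\cap W$,*
- *the atoms occurring in $\mathcal T$, and*
- *$O(\sqrt s)$ further vectors.*

*If $\mathcal G$ is wide, the ties in $\mathcal T$ can be taken positive. In every case, the image of $\Lambda$ in $\mathbb R^d/W$ has $\mathbb Q$-dimension at most $s/2+O(\sqrt s)$.*

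*Proof.* Let $M=\Lambda^q$ be the $\mathbb Q$-space of matrices with columns in $\Lambda$. Consider a connected analytic submanifold $Y\subseteq\mathbb R^{d\times q}$. Each $B\in M$ defines a function $E_B=\exp\langle B,\cdot\rangle$ on $Y$. Let $M_Y$ consist of those $B$ for which $E_B$ is constant, and let $\mathbb K_Y=\mathbb R(E_B:B\in M)$.

Apply Ax's theorem to the linear functions given by a basis of $M$ modulo $M_Y$. If $e$ is the dimension of the real span of $M$, these functions have transcendence degree at most $e$. Their Jacobian on $Y$ has rank at least $e-\operatorname{codim}Y$. Hence
$$\operatorname{trdeg}_{\mathbb R}\mathbb K_Y\ge\dim_{\mathbb Q}(M/M_Y)-\operatorname{codim}Y.\tag{2}$$

**Step 1: a vanishing formal gradient.** Choose $Y\subseteq Z(\mathcal G,\nu)$ of codimension less than $\dim\mathcal G$. Take it so close to the given point that every tie at a point of $Y$ is also a tie at the given point. From now on $X$ denotes a variable point of $Y$. For $f\in\mathcal G$, define
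$$\gamma_f=\sum_r\sum_{i\le q}c_r\,\partial_if(X^\top\beta_r)\,[\beta_re_i^\top]\ \in\ (M/M_Y)\otimes_{\mathbb Q}\mathbb K_Y .$$

An $\mathbb R$-derivation $\partial$ of $\mathbb K_Y$ is determined by the linear functional $[B]\mapsto\partial E_B/E_B$. This functional annihilates $\gamma_f$, because $f_\nu=0$ on $Y$. The derivations form a $\mathbb K_Y$-space of dimension $\operatorname{trdeg}\mathbb K_Y$. By (2), all the $\gamma_f$ therefore lie in a space of dimension at most $\operatorname{codim}Y<\dim\mathcal G$.

So a basis $(f_a)$ of $\mathcal G$ satisfies $\sum_a\lambda_a\gamma_{f_a}=0$, where $\lambda_a\in\mathbb K_Y$ and one $\lambda_a$ equals 1. Pass to an open set on which $\lambda$ is analytic of constant rank, and replace $Y$ by a connected piece of a level set of $\lambda$. This can only enlarge $M_Y$. We now have $\operatorname{codim}Y\le K:=2D$, and a fixed nonzero $f\in\mathcal G$ satisfies
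$$\gamma_f=0.\tag{3}$$

Let $W$ be the real span of the columns of the matrices in $M_Y$. These matrices are normal to $Y$, so $\dim W\le qK$. Let $\mathcal T$ consist of the ties that hold throughout $Y$ for a fixed pair $i,i'$. If $f$ is wide, keep only the positive ones. Their tie vectors lie in $W$. Fix $X_0\in Y$ at which the only ties are those that hold throughout $Y$.

**Step 2: a valuation.** Choose a transcendence basis of $\mathbb K_Y$ among the $E_B$, and assign its elements real values that are linearly independent over $\mathbb Q$. This defines a monomial valuation that is trivial on $\mathbb R$. Extend it to a valuation $v$ of the algebraic extension $\mathbb K_Y$. Its values lie in the $\mathbb Q$-span $\Gamma$ of the assigned values.

The map $\omega:M\to\Gamma$ given by $\omega(B)=v(E_B)$ is $\mathbb Q$-linear and onto. Its kernel contains $M_Y$, and (2) gives $\dim(\ker\omega/M_Y)\le K$.

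Let $U_0\subseteq\Lambda$ be the $\mathbb Q$-span of the atoms in $\mathcal T$ and the columns of the matrices in $\ker\omega$. It is contained in the span of those atoms, $\Lambda\cap W$, and at most $qK$ further vectors. It remains to prove that $\dim(\Lambda/U_0)=O(\sqrt s)$.

For a $\mathbb Q$-subspace $U$ with $U_0\subseteq U\subseteq\Lambda$, put $\mathbb K(U)=\mathbb R(E_B:B\in U^q)$. Let $\Gamma_U$ be the $\mathbb Q$-span of the values of this field. Elements with $\mathbb Q$-independent values are algebraically independent, so
$$\dim\Gamma_U\le\operatorname{trdeg}\mathbb K(U)\le\dim(U^q/M_Y).$$
Thus $\omega^{-1}(\Gamma_U)$ contains $U^q$ with codimension at most $K$. Let $U^+$ be the $\mathbb Q$-span of the columns of its matrices. Then $U\subseteq U^+$ and $\dim(U^+/U)\le qK$.

**Step 3: a subspace at which few classes merge.** Partition the atoms outside $U$ into *$U$-classes*, according to the $\mathbb Q$-line they span in $\Lambda/U$. Along the chain $U_{a+1}=U_a^+$, the number of classes is nonincreasing and at most $s$. So for some $a<\sqrt s$, it drops by at most $\sqrt s$ from $U=U_a$ to $U^+$.

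Call a $U$-class *isolated* if it is also a $U^+$-class. Every other class is absorbed into $U^+$ or merges with another class. Hence at most $2\sqrt s$ classes are not isolated.

For each $U$-class $C$, choose $b_C\in\Lambda$ such that $\beta_r=\tau_rb_C+y_r$ for all $r\in C$, with nonzero integers $\tau_r$ and $y_r\in U$. Put $T_i=E_{b_Ce_i^\top}$. Then $\sum_{r\in C}c_rf(X^\top\beta_r)=g_C(T)$ for the evident rational function $g_C$ over $\mathbb K(U)$.

Fix real numbers $\theta_1,\dots,\theta_q$ that are linearly independent over $\mathbb Q$. Put $\Theta=\sum_i\theta_iT_i\,\partial/\partial T_i$ and $G_C=(\Theta g_C)(T)$. Reducing (3) modulo $U^q$ and combining its columns gives
$$\sum_CG_C\,[b_C]=0\quad\text{in }(\Lambda/U)\otimes_{\mathbb Q}\mathbb K_Y.\tag{4}$$

**Step 4: isolated classes cannot cancel.** Let $C$ be isolated. Since $b_C\notin U^+$, we have $\omega(b_C\eta^\top)\notin\Gamma_U$ for every nonzero $\eta\in\mathbb Z^q$. Hence the terms of any Laurent polynomial in $T$ over $\mathbb K(U)$ have distinct values. In particular, the $T_i$ are algebraically independent over $\mathbb K(U)$.

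The function $g_C$ is not constant in $T$. Otherwise we could evaluate its coefficients at $X_0$, where the denominators are positive for positive $T$. Lemma 2 would then put an atom of $C$ in a tie of $\mathcal T$, and hence in $U_0$.

Write $g_C=g_0+P/Q$, where $g_0\in\mathbb K(U)$ and $P,Q$ are Laurent polynomials. Normalize $Q$ so that its term of least value is 1, and choose $g_0$ so that $P$ has no constant term. Then $P\ne0$. The operator $\Theta$ kills constants and multiplies every other monomial by a nonzero real number. So $v(\Theta P)=v(P)$ and $v(\Theta Q)>0=v(Q)$. The quotient rule gives
$$v(G_C)=v(P)\in\Gamma_U+\omega(b_C\eta_C^\top)\qquad\text{for some }\eta_C\ne0 .$$

If two isolated classes $C,C'$ had equal values, the columns of $b_C\eta_C^\top-b_{C'}\eta_{C'}^\top$ would lie in $U^+$. The two classes would then merge. Thus the $G_C$ of isolated classes are nonzero and have distinct values, so they are linearly independent over $\mathbb Q$.

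Apply to (4) any $\mathbb Q$-linear functional on $\Lambda/U$ that vanishes on the $b_C$ of all non-isolated classes. By this independence, it also vanishes on the $b_C$ of the isolated classes, so it is zero. Therefore $\dim(\Lambda/U)\le2\sqrt s$, and $\dim(\Lambda/U_0)\le(qK+2)\sqrt s$.

For the last assertion, each atom in $\mathcal T$ equals another atom up to sign modulo $W$. These atoms therefore contribute at most $s/2$ to the dimension. $\square$

A *family* is an analytic map $\mathcal X\mapsto\nu(\mathcal X)=(c_r,\beta_r)_{r\le s}$ of constant rank $\rho$, defined on an open ball of feature matrices. It *solves* $\mathcal G$ if $X_j\in Z(\mathcal G,\nu(\mathcal X))$ for all $j$ and all $\mathcal X$. We then write $h_j=h(\mathcal G,\nu(\mathcal X),X_j)$.

**Lemma 4.** *Let a family solve $\mathcal G$.*

*(a) At every $\mathcal X$, we have $\sum_jh_j\le\rho$.*

*(b) Fix a finite-dimensional $\mathbb Q$-subspace $\Lambda_*\subseteq\mathbb R^d$. Let $\operatorname{rk}(W)$ be the $\mathbb Q$-dimension of the image of $\Lambda$ in $\mathbb R^d/(W+\Lambda_*)$. At almost every $\mathcal X$, all real subspaces $W$ satisfy*
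$$\rho\le(\operatorname{rk}(W)+\dim W)\,d+s(\dim W+1).\tag{5}$$

*Proof.* (a) The fiber of the family through $\mathcal X$ has codimension $\rho$ and lies in $Z(\mathcal G,\nu(\mathcal X))^n$.

(b) Each atom is the sum of an element of $\Lambda_*$, a rational combination of $\operatorname{rk}(W)$ vectors, and a real combination of $\dim W$ vectors. There are countably many choices for the two dimensions, the rational coefficients and the elements of $\Lambda_*$. For each choice, the possible tuples $\nu$ lie in a polynomial image of a space whose dimension is the right side of (5). If that dimension is less than $\rho$, the preimage under the family is null. $\square$

We take $\Lambda_*=0$ unless stated otherwise.

**Lemma 5.** *Let a family with $s\le2k$ atoms, not all zero, solve $\mathcal G$. Suppose that $\mathcal G$ is wide, or that no two distinct atoms sum to zero. Then $\rho\ge n$. If also $k,d$ are large and $n\ge kd/D$, then*
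$$\rho\ge n\dim\mathcal G-O(\epsilon kd).$$

*Proof.* Consider only positive ties if $\mathcal G$ is wide, and all ties otherwise. In both cases the tie vectors are nonzero.

Fix a member $\nu$ of the family. Choose $X_0$ with no ties, and choose $z$ not orthogonal to any nonzero atom. By Lemma 2, $u\mapsto f_\nu(X_0+zu^\top)$ is nonconstant for every nonzero $f\in\mathcal G$. Thus every $h_j\ge1$, and Lemma 4(a) gives $\rho\ge n$.

For the second claim, fix a general $\mathcal X$ at which (5) holds, and put $J=\{j:h_j<\dim\mathcal G\}$. By Lemma 4(a), it suffices to prove $|J|=O(d\sqrt k)$. Assume that $J$ is nonempty. For $j\in J$, take $W_j$ and $\mathcal T_j$ from Lemma 3.

For a real subspace $W$, group the atoms into *clusters* by the relation $\beta\equiv\pm\beta'\pmod W$. Let $N(W)$ be the number of clusters. Choose $W$ to minimize $N(W)+\epsilon k\dim W$. Then
$$\dim W\le2/\epsilon,\qquad N(W)-N(W+W_j)\le\epsilon k\dim W_j=O(\epsilon k).$$
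We count the $W$-clusters met by $\mathcal T_j$.

- A tie between different clusters merges them modulo $W+W_j$. Such ties meet $O(\epsilon k)$ clusters.
- At most $2\sqrt k$ clusters have more than $\sqrt k$ atoms.
- The other clusters contain at most $k^{3/2}$ pairs of atoms in total, and each pair has two signs. Since $\mathcal X$ is general, each tie occurs for fewer than $d$ agents. So some $j\in J$ has at most $2k^{3/2}d/|J|$ ties within these clusters.

For this $j$, Lemma 3 gives $\operatorname{rk}(W+W_j)\le O(\epsilon k)+2k^{3/2}d/|J|$. Substituting in (5),
$$kd/D\le n\le\rho\le O(\epsilon kd)+2k^{3/2}d^2/|J|.$$
For large $k,d$, the first term on the right is at most $kd/(2D)$. Hence $|J|\le4Dd\sqrt k$. $\square$

### A.3 Useful Lemmas for the Lower Bounds

Call $p:\mathbb R^q\to\mathbb R^D$ *admissible* if it is bounded, analytic and rational in $e^u$, and the closure of $\{(p(u),dp(u))\}$ contains

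- the point $(y,0)$ for every $y$ in some affine basis of $\mathbb R^D$, and
- a point of the form $(y,\,b(e_i-e_{i'})^\top)$, with $i\ne i'$, for every $b$ in some basis $\mathcal B$ of $\mathbb R^D$.

The vector of all top-$l$ probabilities but one is admissible. For the first property, let all utility gaps diverge along a fixed ranking. For the second, keep two adjacent alternatives $i,i'$ equal. Then $b$ is a multiple of the difference of the two resulting point masses. These differences span, because adjacent transpositions connect all rankings.

If $m=3$ and $p$ lists two top-choice probabilities, then $\tilde p(u)=\frac12(p(u)+p(-u))$ is admissible with $D=2$. The same limits give the midpoints and the directions of the edges of the probability triangle.

For admissible $p$, put $E=\mathbb R\times(\mathbb R^D)^n$. Let $S(\beta)\subseteq E$ be the image of the linear map
$$(a,\xi)\in\mathbb R\times\mathbb R^d\ \longmapsto\ \Big(a,\ \big(a\,p(X_j^\top\beta)+dp(X_j^\top\beta)X_j^\top\xi\big)_{j\le n}\Big).\tag{6}$$
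When all weights are nonzero, the differential of $\nu\mapsto(\sum_rc_r,(p_\nu(X_j))_j)$ has image $\sum_rS(\beta_r)$.

**Lemma 6.** *Let $\mathcal X$ be general and let $t\ge D$. Let $L\subseteq E$ be a subspace on which the first coordinate is not identically zero. For almost all $\beta_1,\dots,\beta_t$,*
$$\dim\Big(L+\sum_rS(\beta_r)\Big)=\min\{1+nD,\ \dim L+t(d+1)\}.$$

*Proof.* The upper bound is clear. The functions $e^{\beta_r\cdot x}$, where $x$ ranges over the columns of $\mathcal X$, are algebraically independent because the columns are $\mathbb Q$-independent. The relevant minors are rational in these functions. So it suffices to attain the rank when the vectors $u_{jr}=X_j^\top\beta_r$ are treated as independent variables. By semicontinuity, we may also use the limits in the definition of admissibility.

Place a copy of $\mathcal B$ in each agent's block of $E$, and select from these vectors a basis of a complement of $L$. If there are more than $t(d+1)$, keep only that many. List the kept vectors agent by agent, and deal them cyclically to the $t$ atoms. Each atom receives at most $d+1$ vectors. They come from distinct agents, since $t\ge D$.

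Consider an atom $r$. For its first $d$ vectors, or all of them if it has fewer, use the limit $dp(u_{jr})=b(e_i-e_{i'})^\top$. For all other agents use $dp(u_{jr})=0$. The contrasts involved are independent, so the vectors (6) with $a=0$ span these assigned vectors.

If the atom has one more vector, belonging to agent $j$, then $p(u_{jr})$ may still be any member of the affine basis. That vector is a linear combination of the resulting $D+1$ versions of (6) with $(a,\xi)=(1,0)$.

The exterior product of a basis of $L$ with all kept vectors is nonzero. Expanding it multilinearly shows that some choice of one version for each atom attains the required rank. $\square$

The next lemma supplies a starting solution to which further atoms can be added.

**Lemma 7.** *Let $d>4D$ and $n\ge4D(d+1)$. Let $\nu_0=\sum_{r\le4D}c_r\delta_{\beta_r}$, where $\beta_r$ is the $r$-th standard basis vector, $c_r=1$ for $r\le2D$, and $c_r=-1$ otherwise. There is a general $\mathcal X$ with the following properties.*

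*(a) For every $j$, $p_{\nu_0}(X_j)=0$ and $p_{\nu_0}$ is a submersion at $X_j$.*

*(b) The sum of the maps (6) over these atoms has a one-dimensional kernel, spanned by $(a_r,\xi_r)_r=(c_r,0)_r$.*

*Proof.* The functions $1,p_1,\dots,p_D$ are linearly independent. So there are $D$ points at which the images of $dp$ together span $\mathbb R^D$. Repeating these points four times gives a solution of $\sum_rc_rp(u_r)=0$. Let $V$ be a small connected neighborhood of it in the solution set. Then $V$ is a manifold of codimension $D$, and the differentials in each of the four groups span $\mathbb R^D$.

We first claim:

> $(*)$ If $\varphi_r$ are analytic on $\mathbb R^q$ and $\sum_r\varphi_r(u_r)$ is constant on $V$, then $\varphi_r=c_r\lambda\cdot p+\text{const}$ for a common $\lambda\in\mathbb R^D$.

Lagrange multipliers give $d\varphi_r(u_r)=c_r\lambda(u)^\top dp(u_r)$ on $V$. The multiplier is determined by the first group alone, and also by the second group alone. These two groups vary freely and independently on $V$, because the third can absorb any small change. So $\lambda$ is constant. Each $u_r$ ranges over an open set, and $(*)$ follows.

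Since $p$ is bounded, $(*)$ shows that no nonzero linear function of $u=(u_r)_r$ is constant on $V$. Also $\operatorname{trdeg}\mathbb R(e^u)\le\dim V$, since $e^u$ satisfies $D$ rational equations with independent differentials. By Ax's theorem, the entries of $u$ are algebraically independent over $\mathbb R(e^u)$.

Let $Y$ consist of the matrices $X$ whose first $4D$ rows form a point of $V$. The other rows are free. As functions on $Y$, all entries of $X$ are therefore algebraically independent over $\mathbb R(e^u)$.

Suppose that $\sum_r\big(a_rp(u_r)+dp(u_r)X^\top\xi_r\big)=0$ throughout $Y$. Comparing coefficients of the entries of $X$ gives
$$\sum_ra_rp(u_r)=0,\qquad\sum_r\xi_{rt}\,\partial_ip(u_r)=0\quad(t\le d,\ i\le q)$$
on $V$. By $(*)$, the first identity makes $(a_r)$ proportional to $(c_r)$.

If some $\xi_{rt}\ne0$, then $(*)$ makes every $\partial_ip$ an affine function of $p$. These linear differential equations extend $p$ to an entire function. An entire function that is rational in $e^u$ is a Laurent polynomial in $e^u$. Being bounded on $\mathbb R^q$, it is constant, which is a contradiction. Thus all $\xi_r=0$.

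Now choose points of $Y$ successively, each reducing the kernel in (b) until only $(c_r,0)_r$ remains. At most $4D(d+1)$ points are needed. By analyticity, (b) holds almost everywhere on $Y^n$. No nonzero polynomial vanishes on $Y^n$, so almost every point of $Y^n$ is also general. Property (a) holds throughout $Y^n$. $\square$

### A.4 Proof of Theorem 1

**"If" direction.** Suppose that the set of non-identifiable $\mathcal X$ is not null. By cell decomposition, we can choose distinct indistinguishable mixtures $\mu,\mu'$ analytically on a ball. Scale $\nu=\mu-\mu'$ so that $c_1=1$. On a smaller ball, this is a family that solves every test space. It has $2\le s\le2k$ atoms and total mass zero, so
$$\rho\le sd+s-2\le2k(d+1)-2.\tag{7}$$

In both cases of the theorem, $nD>2k(d+1)-2$. By Lemma 4(a), at every $\mathcal X$ some agent has $h_j<D$ for a test space of dimension $D$. Lemma 3 gives a subspace $W$ with $\dim W=O(1)$ and $\operatorname{rk}(W)\le k+O(\sqrt k)$. Inequality (5) therefore improves (7) to
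$$\rho\le(1+O(\epsilon))kd.\tag{8}$$

If $(m,l)\ne(3,2)$, then $n\ge2kd/D$. Lemmas 1 and 5 give
$$\rho\ge\frac{D+1}{2}\,n-O(\epsilon kd)\ge\Big(1+\frac1D-O(\epsilon)\Big)kd.$$
This contradicts (8) for large $k,d$.

Now let $(m,l)=(3,2)$, so that $n\ge(\frac12-O(\epsilon))kd$. Shrink the ball so that each relation $\beta_r=0$, $\beta_r=-\beta_{r'}$ or $c_r=c_{r'}$ holds everywhere or nowhere.

*Case 1: $\nu$ is not invariant under $\beta\mapsto-\beta$.* Delete the zero atom, if there is one. Replace each pair $c\delta_\beta+c'\delta_{-\beta}$ by $(c-c')\delta_\beta$, and drop zero weights. On a smaller ball, this gives a nonzero family of rank at most $\rho$ in which no two atoms sum to zero.

This family solves the three-dimensional test space spanned by the odd functions
$$\Pr(i\succ i')-\Pr(i'\succ i)=\tanh\frac{u_i-u_{i'}}2 .$$
Lemma 5 gives $\rho\ge(\frac32-O(\epsilon))kd$, which contradicts (8).

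*Case 2: $\nu$ is invariant.* It has at most $k$ atoms of each sign. So it consists of at most $2\lfloor k/2\rfloor$ opposite pairs and possibly the zero atom. The weights satisfy two constraints, and hence
$$\rho\le2\lfloor k/2\rfloor(d+1)-1<2n.$$
Use the two-dimensional wide test space of Lemma 1. At every $\mathcal X$ some agent has $h_j<2$, and Lemma 3 gives $W$ and a set of positive ties.

If $\beta\notin W$ is tied to $\beta'$, then $\beta,\beta',-\beta,-\beta'$ are four distinct atoms that agree up to sign modulo $W$. Thus $\operatorname{rk}(W)\le k/2+O(\sqrt k)$, and (5) gives $\rho\le(\frac12+O(\epsilon))kd$. But Lemma 5 gives $\rho\ge(1-O(\epsilon))kd$, which is a contradiction.

**"Only if" direction.** Deleting agents preserves non-identifiability and maps open sets to open sets. So it suffices to treat the largest $n$ below the threshold. Lemma 7 applies to this $n$, since $k,d$ are large.

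Let $(m,l)\ne(3,2)$, so that $1+nD\le2k(d+1)-1$. Let $p$ be the vector of top-$l$ probabilities from Appendix A.3, and take $\nu_0$ and $\mathcal X$ from Lemma 7. The spaces $S(\beta_r)$ of the atoms of $\nu_0$ span a space $L$ of dimension $4D(d+1)-1$. By Lemma 6, we can add $2k-4D$ new distinct atoms so that all $2k$ spaces together span $E$.

Give half of the new atoms weight $\zeta>0$ and the other half weight $-\zeta$, and call the result $\nu_\zeta$. For small $\zeta$, Lemma 7(a) and the implicit function theorem give $X_j(\zeta)$ near $X_j$ with $p_{\nu_\zeta}(X_j(\zeta))=0$. The $2k$ spaces still span $E$, and all weights are now nonzero. So the equations
$$\sum_rc_r=0,\qquad p_\nu(X_j)=0\quad(j\le n)$$
have a surjective differential in $\nu$.

For every $\mathcal X$ near $\mathcal X(\zeta)$, these equations therefore have a solution with $k$ positive and $k$ negative atoms, all distinct. Its normalized positive and negative parts are distinct indistinguishable mixtures.

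For $(m,l)=(3,2)$, we have $1+2n\le2\lfloor k/2\rfloor(d+1)-1$. Apply the same construction to $\tilde p$, with $2$ in place of $D$ and $\lfloor k/2\rfloor$ in place of $k$. The atoms can be chosen nonzero, with no two opposite. Symmetrizing the two mixtures gives distinct mixtures with at most $k$ atoms and equal top-choice probabilities. By (1), they also have equal ranking probabilities. $\square$

### A.5 Proof of Theorem 2

**"If" direction.** By Fubini's theorem, it suffices to show that the definable set of pairs $(\mathcal X,\mu)$ with $\mu$ non-identifiable is null. Otherwise it contains a product of balls. In that product, fix a $\mu$ with positive weights whose $kd$ atom coordinates are algebraically independent over $\mathbb Q$.

Cell decomposition gives a family $\nu=\mu-\mu'(\mathcal X)$ that solves every test space. Only $\mu'$ varies, so Lemmas 1 and 5 give
$$kd/D\le n\le\rho\le k(d+1)-1<nD.$$
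By Lemmas 4(a) and 3, at every $\mathcal X$ there is a subspace $W$ of dimension $O(1)$ modulo which $\Lambda$ has $\mathbb Q$-dimension at most $s/2+O(\sqrt k)$.

Suppose that exactly $a$ atoms of $\nu$ are atoms of $\mu$. The other $k-a$ atoms of $\mu$ have cancelled, so they are atoms of $\mu'$. Hence $s\le2a$.

Let $\Lambda_*$ be the $\mathbb Q$-span of the atoms of $\mu$. By algebraic independence, any $d$ or fewer $\mathbb Q$-independent elements of $\Lambda_*$ are $\mathbb R$-independent. Since $\dim W<d$, it follows that $\dim_{\mathbb Q}(\Lambda_*\cap W)\le\dim W$. The $a$ shared atoms therefore span a space of $\mathbb Q$-dimension at least $a-\dim W$ modulo $W$.

Consequently the image of $\Lambda$ modulo $W+\Lambda_*$ has dimension $O(\sqrt k)$. Inequality (5), with this $\Lambda_*$, gives $\rho=O(\epsilon kd)$. This contradicts $\rho\ge kd/D$.

**"Only if" direction.** By Theorem 3(iii), only the case $1+nD=k(d+1)$ remains. Take $\nu_0$ and $\mathcal X$ from Lemma 7. By part (b), the spaces of the $2D$ negative atoms span a space of dimension $2D(d+1)$. By Lemma 6, we can add $k-2D$ atoms so that these $k$ spaces span $E$.

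Give the new atoms weight $-\zeta$, and add $k-2D$ further distinct atoms of weight $\zeta$. Adjust $\mathcal X$ as in Appendix A.4, and normalize the two parts to mixtures $\mu\ne\mu'$. The equations now have a surjective differential in $\mu'$ alone. By the implicit function theorem, every nearby pair $(\mathcal X,\mu)$ has an indistinguishable mixture $\mu'\ne\mu$. $\square$

### A.6 Proof of Theorem 3

(i) Otherwise we obtain the family of Appendix A.4. Inequality (7) and the first part of Lemma 5 hold for all $k,d$. They give $n\le\rho\le2k(d+1)-2$, which is a contradiction.

(ii) Let $p$ be the vector of top-$l$ probabilities, and put $\Phi(\mu)=(p_\mu(X_j))_{j<n}$. Work first with these $n-1$ agents, and assume that their features are general. The hypotheses imply $n-1\ge d$. Also $dp$ is injective, since the log ratios of the top-choice probabilities recover $u$. Thus $\dim S(\beta_1)=d+1$. Lemma 6, with $L=S(\beta_1)$ and $t=k-1$, shows that $d\Phi$ is injective at almost every $\mu$.

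If the conclusion fails, there is an analytic choice of an indistinguishable mixture $\mu'(\mathcal X,\mu)\ne\mu$ on a ball where $d\Phi(\mu)$ is injective. Both mixtures are described by $k(d+1)-1$ parameters. Differentiating $\Phi(\mu')=\Phi(\mu)$ in $\mu$ therefore shows that $d\Phi(\mu')$ is injective too. Differentiating in $X_n$ then shows that $\mu'$ does not depend on $X_n$.

Hence $p_{\mu-\mu'}$ vanishes on an open set of matrices $X_n$. This is impossible by Lemma 2, as in the first part of the proof of Lemma 5.

(iii) Fix any $\mathcal X$. The analytic map $\mu\mapsto(p_\mu(X_j))_{j\le n}$ has locally constant rank outside a null set. This rank is at most $nD<k(d+1)-1$. So almost every parameter lies on a fiber of positive dimension, and its mixture is not identifiable. $\square$
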